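# Deniable and Hidable Communication over Jammed Multipath Networks: A Capacity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice wants to reach Bob over parallel links, without a shared key, while her traffic looks like an i.i.d. innocent source. The adversary Willie taps a fixed but unknown subset of the links, and may erase or overwrite links that he taps. We prove that, for every innocent distribution and every family of such subsets, the capacity against overwriting is either zero or equal to the capacity against erasure. This holds with or without the requirement that the message be hidden. For *regular* innocent distributions, which include all those of full support, finitely many linear programs decide which case occurs. A conjecture of Song, Zhang, Kadhe, Bakshi and Jaggi follows for full-support traffic, and is false in general.

When Willie controls any $Z<C/2$ of the $C$ links, we find the capacities in closed form if the innocent links are nonconstant and every $Z$ of them are independent. For arbitrary correlated traffic, with $C$ and $Z$ part of the input, it is undecidable whether the deniable capacity meets the cut-set bound.

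## I. Introduction

A censor who can read a link can often write to it as well. He need not first establish that a covert conversation is under way. He can tamper with all traffic as a precaution, and he can impersonate a sender who has nothing to say.

Kadhe, Jaggi, Bakshi and Sprintson [1] studied three requirements for communication over parallel links against a passive eavesdropper. *Reliability* asks that Bob recognize whether Alice is active, and decode her message if she is. *Deniability* asks that each set of links that Willie might tap look innocent. *Hidability* asks that his observation leave the probability of every message almost unchanged. We ask what remains possible when Willie also jams.

Deniability obstructs the usual defence against forgery. Ordinarily the links carry hashes of one another, and Bob discards those that disagree. But a hash relation between two links exposes Alice to an adversary who taps both. There is a second difficulty. An innocent Alice runs no protocol, so nothing that she does can stop Willie from fabricating a message.

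**Our contributions** are three theorems, all for i.i.d. innocent traffic and an adversary whose links stay fixed during the block.

First, the ability to overwrite either destroys communication or costs no more than erasure (Theorem 1). Bob may be unable to learn even whether Alice is active. If he can learn this one bit, every deniable erasure code can be protected against overwriting with $o(n)$ extra network uses, and its hidability is preserved. For regular innocent distributions we give an exact single-letter criterion separating the two cases.

Second, we evaluate the capacities when Willie controls any $Z<C/2$ links and every $Z$ links carry independent, nonconstant innocent traffic (Theorem 2).

Third, for correlated traffic no algorithm decides whether the deniable capacity equals the cut-set bound. Moreover, the best known inner bound is not tight in general, and neither is its extension to blocks of any fixed length (Theorem 3).

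## II. Related Work

*Deniable protocols:* Undetectable communication over noisy channels was studied in [4]–[6]. Zhang, Bakshi and Jaggi [7] consider a jammer, using a shared key. Our three requirements are those of [1].

*Jamming without deniability:* Check vectors [9] and pairwise hashing [8] allow a receiver to identify corrupted links. Adversaries with different reading and writing sets are treated in [10]. Our message decoder follows these ideas and uses the standard polynomial authentication code. The new issue is to supply its keys and tags deniably.

*Arbitrarily varying channels:* Theorem 1 has the form of Ahlswede's dichotomy [11] together with a symmetrizability criterion [12]. The criterion is also related to the simulatability condition of Maurer and Wolf [13]. These works do not constrain the sender to imitate an innocent source.

*Steganography:* Embedding a bit in the parity of a block of cover symbols goes back at least to Anderson and Petitcolas [14]. Lemma 1 combines this device with additive secret sharing.

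*Undecidability:* Matroids were encoded as network coding problems in [15], and Li [16] proved that network coding solvability is undecidable. Theorem 3 uses a theorem of Yashfe [3] on almost entropic matroids.

*The work of Song et al. [2]* is the closest to ours. It introduced the jammed model in which Willie controls any $Z<C/2$ links.

- It gives a single-letter inner bound $\bar K$ against erasure. We determine the capacity for $Z$-wise independent traffic, and show that $\bar K$ is not the capacity in general.
- Its Conjecture 1 states that $\bar K$ is always achievable against overwriting. Corollary 1 proves this for full-support traffic, and does so for the entire erasure capacity.
- Its Theorem 2 states a smaller inner bound against overwriting, for every innocent distribution. In the toy example below, both bounds equal 2 and the overwrite capacity is 0. Thus that theorem, like the conjecture, needs a hypothesis on the innocent distribution.

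## III. Problem Formulation

### A. Notational Conventions

All alphabets are finite and logarithms are binary. A subscript that is a set of links denotes restriction to those links, as in $x_W$ and $P_W$. Boldface denotes a sequence over time. We write $\mathbb V$ for total variation distance and $X-Y-Z$ for a Markov chain. The *type* of a sequence is its empirical distribution.

### B. Problem Statement

There are $C$ noiseless links, with joint alphabet $\mathcal X=\prod_l\mathcal X_l$. When innocent ($T=0$), Alice sends $\mathbf X\sim P^n$. When active ($T=1$), she encodes a uniform message $M$ using private randomness. Bob outputs a message, or $0$ for "innocent". Willie knows the code, and there is no shared key.

Willie chooses a *mode* $i$ from a finite nonempty set $\mathcal I$. He then taps the links in $W_i$ and jams those in $J_i\subseteq W_i$. Put
$$A_i=\{1,\dots,C\}\setminus J_i,\qquad K_{ij}=A_i\cap A_j .$$
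Under *erasure*, Bob receives $\mathbf X_{A_i}$ and sees which links are missing. Under *overwriting*, Willie replaces $\mathbf X_{J_i}$ by any randomized function of the entire sequence $\mathbf X_{W_i}$, and Bob is not told the mode.

The model of [1] has $J_i=\emptyset$. In the *threshold model* of [2], $W_i=J_i$ ranges over all sets of $Z$ links. Allowing smaller sets as well changes nothing.

**Definition 1 (Reliability).** A code is $\epsilon$-reliable if, for all modes and jamming strategies, Bob errs with probability at most $\epsilon$ under each value of $T$.

**Definition 2 (Deniability).** A code is $\epsilon$-deniable if the active law $Q$ of $\mathbf X$ satisfies $\mathbb V(Q_{W_i},P_{W_i}^n)\le\epsilon$ for all $i$.

**Definition 3 (Hidability).** A code is $\epsilon$-hidable if, when Alice is active,
$$\left|\frac{\Pr(M=m\mid \mathbf X_{W_i}=\mathbf w)}{\Pr(M=m)}-1\right|\le\epsilon$$
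for all $i$, all $m$ and all $\mathbf w$ of positive probability.

A rate is achievable if it is attained in the limit by a sequence of codes with $n\to\infty$ and $\epsilon\to0$. The reliable-deniable capacities are $C_d^{\rm er}$ and $C_d^{\rm ow}$. With hidability added they are $C_{h,d}^{\rm er}$ and $C_{h,d}^{\rm ow}$. The notation $(C^{\rm er},C^{\rm ow})$ stands for either pair. We have $C^{\rm ow}\le C^{\rm er}$, since Bob can fill erased links with constants.

Let $\mathcal P$ be the set of laws on $\mathcal X$ that agree with $P$ on every $W_i$. Then
$$\bar K(P)\ \le\ C_d^{\rm er}\ \le\ \max_{Q\in\mathcal P}\min_j H(Q_{A_j}).\tag{1}$$
The upper bound is the *cut-set bound*. It follows from Fano's inequality and the subadditivity and concavity of entropy. The lower bound is that of [2] for the threshold model. Here $\bar K(P)$ is the supremum of $\min_jI(U;X_{A_j})$ over pairs $(U,X)$ such that the law of $X$ lies in $\mathcal P$ and $\max_iI(U;X_{W_i})<\min_jI(U;X_{A_j})$.

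*Toy example:* Let $C=3$ and $Z=1$. Innocently, links 1 and 2 carry the same fair bit, and link 3 carries an independent fair bit. Both bounds in (1) equal 2.

Now allow overwriting. If Alice is innocent, Willie on link 1 knows $\mathbf X_2$. He can write a sample from the active law of $\mathbf X_1$ given $\mathbf X_2$. If Alice is active, Willie on link 3 can write fresh fair bits. For an $\epsilon$-deniable code, Bob's observations in these two situations are within distance $\epsilon$. Hence $C_d^{\rm ow}=0$.

## IV. Encoders That Resist Overwriting

### A. Main Result for Overwrite Jamming

Define
$$\mathcal X^\circ=\{x: P_{W_i}(x_{W_i})>0\text{ for all }i\},\qquad \mathcal S=\bigcup_{Q\in\mathcal P}\operatorname{supp}Q .$$
Then $\operatorname{supp}P\subseteq\mathcal S\subseteq\mathcal X^\circ$. Call $P$ *regular* if $\mathcal S=\mathcal X^\circ$. Full-support laws are regular. So is the uniform law on a linear code, because $\mathcal X^\circ$ is then a linear code with the same projections on the sets $W_i$.

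**Definition 4 (Symmetrizability).** Let $\mathcal D$ be $\mathcal S$ or $\mathcal X^\circ$. The law $P$ is *symmetrizable on $\mathcal D$* if there are modes $i,j,k$ and channels $\alpha(\tilde x\mid x_{W_i})$ and $\beta(v_B\mid x_{W_j})$, where $B=A_i\setminus A_j$, with the following properties. Put $K=K_{ij}$, and define a channel from $\mathcal X$ to $\mathcal X_{A_i}$ by
$$\Lambda(v\mid x)=\beta(v_B\mid x_{W_j})\,\mathbb 1[v_K=x_K].\tag{2}$$

- **(S1)** $\Lambda(\cdot\mid x)=\Lambda(\cdot\mid x')$ whenever $x,x'\in\mathcal D$ agree on $W_k$.
- **(S2)** For all $\tilde x\in\mathcal X$ and $v\in\mathcal X_{A_i}$,
$$\sum_{x:\,x_{A_i}=v}P(x)\,\alpha(\tilde x\mid x_{W_i})=P(\tilde x)\,\Lambda(v\mid\tilde x).$$

For each triple of modes these conditions are linear in $(\alpha,\beta)$. Willie uses $\alpha$ to make an innocent Alice look active, and $\beta$ to make an active Alice look innocent.

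**Theorem 1.** *For every $P$ and every set of modes, with or without hidability:*

*(a) $C^{\rm ow}\in\{0,C^{\rm er}\}$.*

*(b) If $P$ is symmetrizable on $\mathcal X^\circ$, then $C^{\rm ow}=0$.*

*(c) If $P$ is not symmetrizable on $\mathcal S$, then $C^{\rm ow}=C^{\rm er}$.*

*For regular $P$, exactly one of (b) and (c) applies.*

**Corollary 1.** *If $H_P(X_{K_{ij}}\mid X_{W_i})>0$ for all $i,j$, then $C^{\rm ow}=C^{\rm er}$. In the threshold model with $Z<C/2$, this covers every full-support $P$ on link alphabets of size at least two.*

*Proof.* Condition (S2) gives a chain $\tilde X-X_{W_i}-X$ with $X\sim P$ and $\tilde X_K=X_K$. This forces $H(X_K\mid X_{W_i})=I(\tilde X_K;X_K\mid X_{W_i})=0$. So $P$ is not symmetrizable. ∎

### B. Converse

We prove (b). Take an $\epsilon$-deniable code with active law $Q$, and put $B'=A_j\setminus A_i$. By (S1), there is a channel $\Lambda'$ with $\Lambda(\cdot\mid x)=\Lambda'(\cdot\mid x_{W_k})$ on $\mathcal X^\circ$. In both attacks below Willie writes the same constant on $J_i\cap J_j$. Bob's remaining observation is a pair $(\mathbf y,\mathbf v)$ on the links $(B',A_i)$.

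*Innocent Alice, mode $i$.* Willie applies $\alpha$ letter by letter to obtain $\tilde{\mathbf X}$, and sets $\mathbf w=\tilde{\mathbf X}_{W_k}$. He writes on $B'$ a sample from $Q(\mathbf X_{B'}\in\cdot\mid\mathbf X_{W_k}=\mathbf w)$, defined arbitrarily if $Q_{W_k}(\mathbf w)=0$. By (S2), the law of $(\mathbf w,\mathbf y,\mathbf v)$ is
$$P_{W_k}^n(\mathbf w)\,Q(\mathbf y\mid\mathbf w)\,\Lambda'^{\,n}(\mathbf v\mid\mathbf w).$$

*Active Alice, mode $j$.* Willie applies $\beta$ letter by letter and writes the result on $B$. By deniability, all transmitted symbols lie in $\mathcal X^\circ$ except with probability at most $|\mathcal I|\epsilon$. With $\mathbf w=\mathbf X_{W_k}$, the law of $(\mathbf w,\mathbf y,\mathbf v)$ is therefore within $|\mathcal I|\epsilon$ of
$$Q_{W_k}(\mathbf w)\,Q(\mathbf y\mid\mathbf w)\,\Lambda'^{\,n}(\mathbf v\mid\mathbf w).$$

Bob's two observations are within distance $(|\mathcal I|+1)\epsilon$. His two error probabilities thus sum to at least $1-(|\mathcal I|+1)\epsilon$, even if the code has only one message. ∎

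### C. Achievability

Say that $W$ *determines* a set $A$ of links if any two symbols of $\mathcal X^\circ$ that agree on $W$ also agree on $A$. We will use the condition

**(E)** no $W_k$ determines any $A_j$.

The lemmas are proved in the Appendix.

**Lemma 1.** *There is a constant $c$ such that the following hold for every $\ell$.*

*(a) (Key.) If $W_i$ does not determine $K$, Alice can send $\ell$ symbols so that a fixed function of their $K$-part is a fair bit independent of their $W_i$-part.*

*(b) (Envelope.) Under (E), for each $j$ she can encode a given bit in $|\mathcal I|\ell$ symbols so that it is a fixed function of their $A_j$-part. For every $k$, the law of their $W_k$-part does not depend on the bit.*

*In both cases every tapped view is within distance $c/\sqrt\ell$ of its innocent law.*

**Lemma 2.** *(a) If $C^{\rm er}>0$, then (E) holds.*

*(b) Under (E), ignoring Bob's errors when $T=0$ does not change $C^{\rm er}$.*

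*(c) If $W_j$ determines $K_{ij}$, and $X_{K_{ij}}$ is a function of $X_{W_i}$ under $P$, then $P$ is symmetrizable on $\mathcal X^\circ$, and hence on $\mathcal S$.*

**Lemma 3.** *Suppose that, given $G_1,\dots,G_L$, the variables $X_1,\dots,X_L$ are independent with $X_t\sim\gamma(\cdot\mid G_t)$. Then their joint type $\pi$ satisfies $\mathbb E[(\pi(g,x)-\pi(g)\gamma(x\mid g))^2]\le1/L$ for all $g,x$.*

A *status signal* is a sequence of one-message codes that are $\epsilon$-deniable and $\epsilon$-reliable against overwriting, with $\epsilon\to0$. One exists whenever $C^{\rm ow}>0$, since Alice can send a random dummy message. Step 1 therefore proves (a), and Steps 1 and 2 together prove (c). We may assume $C^{\rm er}>0$, so that (E) holds.

#### Step 1: If a status signal exists, then $C^{\rm ow}=C^{\rm er}$

Call an ordered pair $(i,j)$ *keyed* if $W_i$ does not determine $K_{ij}$. By the converse, $P$ is not symmetrizable on $\mathcal X^\circ$. Lemma 2(c) then gives:
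$$\text{for all } i,j,\text{ at least one of }(i,j)\text{ and }(j,i)\text{ is keyed.}\tag{3}$$

Take a sequence of erasure codes achieving rate $R$, and consider a member of length $n$. Let $d=\lceil2\log n\rceil$. Represent messages as vectors in $\mathbb F_{2^d}^{\,r}$, where $r=O(n)$. For $\kappa=(a,b)\in\mathbb F_{2^d}^2$, put
$$\tau_\kappa(m)=b+\sum_{s=1}^r m_sa^s .$$

**Encoding:** Let $\ell=\lceil\sqrt n\rceil$. Alice sends the following parts, using fresh randomness in each.

1. A status signal, chosen to have length $o(n)$ and $\epsilon\to0$.
2. The erasure codeword for $M$.
3. For each keyed pair $(i,j)$, a $2d$-bit key $\kappa_{ij}$, readable from $K_{ij}$ and hidden from mode $i$.
4. For each keyed pair $(i,j)$, the tag $\tau_{\kappa_{ij}}(M)$, in $d$ envelopes readable from $A_j$.

The total length is $n+o(n)$.

**Decoding:** If the status decoder says "innocent", Bob outputs $0$. Otherwise, for each $j$ he applies the erasure decoder to the received links $A_j$ and obtains $m^{(j)}$. He calls $j$ *consistent* if $m^{(j)}$ is a message and, for every keyed $(i,j)$, it matches the key read from $K_{ij}$ and the tag read from $A_j$.

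He calls a consistent $i$ *acceptable* if $m^{(j)}=m^{(i)}$ for every consistent $j$ with $(i,j)$ keyed. He outputs $m^{(i)}$ for an acceptable $i$, or $0$ if there is none.

**Deniability and hidability:** The law of Willie's view of an envelope does not depend on its content. His views of the four parts are therefore independent, and parts 3 and 4 add $O(n^{-1/4}\log n)$ to the variation distance. His view of parts 1, 3 and 4 is independent of the pair consisting of $M$ and part 2. His posterior on $M$ is thus exactly that of the erasure code.

**Reliability:** Part 1 is independent of the other parts under either status. Willie's view of those parts serves only as private randomness in an attack on part 1. So Bob finds $T$ with probability tending to one.

Let Alice be active and let $i$ be the true mode. With probability tending to one, $m^{(i)}=M$, and then $i$ is consistent because the links $A_i$ are intact.

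Fix a keyed pair $(i,j)$. Bob reads $\kappa_{ij}=(a,b)$ correctly, since $K_{ij}\subseteq A_i$. Let $\Omega$ consist of $M$, Willie's coins, his view of the symbols carrying $\kappa_{ij}$, and all transmissions other than this key and its tag. The key is uniform and independent of $\Omega$. Because $b$ masks the tag $\tau$, the element $a$ remains uniform given $\Omega$, $\tau$ and the envelopes carrying $\tau$.

These data determine both $m^{(j)}$ and the tag $\tau'$ that Bob reads. If $m^{(j)}\ne M$, consistency of $j$ requires
$$\tau'-\tau=\sum_{s=1}^r\big(m^{(j)}_s-M_s\big)a^s .$$
This has probability at most $r/2^d=O(1/n)$.

Outside these error events, $i$ is acceptable. Suppose that $j$ is also acceptable and $m^{(j)}\ne M$. Acceptability of $i$ shows that $(i,j)$ is not keyed, and acceptability of $j$ shows that $(j,i)$ is not keyed. This contradicts (3), so Bob outputs $M$.

#### Step 2: If $P$ is not symmetrizable on $\mathcal S$, a status signal exists

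For each pair $(i,j)$ we construct a deniable block and a test. With probability tending to one, the test will say "innocent" when $T=0$ and the mode is $i$, and "active" when $T=1$ and the mode is $j$.

This suffices. Alice sends all the blocks independently. Bob declares her active if, for some $j$, the tests $(i,j)$ say "active" for all $i$. If she is active, the true mode is such a $j$. If she is innocent, the true mode $i$ rules out every $j$.

Fix $(i,j)$, and put $K=K_{ij}$ and $B=A_i\setminus A_j$. A *design* consists of integers $N\ge1$ and $\lambda\ge0$, and laws $Q_u$ on $\mathcal X^N$, for $u\in\{0,1\}^\lambda$, whose $W_k$-marginals equal $P_{W_k}^N$ for every $k$. We require $\lambda=0$ if $W_j$ determines $K$.

**Encoding:** Alice first generates keys $U_1,\dots,U_L\in\{0,1\}^\lambda$, readable from $K$ and hidden from mode $j$. She then sends conditionally independent test words $\mathbf X_t\sim Q_{U_t}$ for $t=1,\dots,L$. Finally she reports all the test words in envelopes readable from $A_j$.

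Take $\ell=L^3$. Given the keys, each tapped view of the test words has exactly its innocent law. Hence the block is $O(L^{-1/2})$-deniable.

**Decoding:** Bob reads the keys $U_t$, the reported words $\tilde{\mathbf X}_t$, and the received $A_i$-parts $\mathbf V_t$ of the test words. He replaces an invalid report by a fixed word. He then compares the joint type of these triples with two compact sets of laws.

- $\mathcal H_0$ consists of the laws of $(U,\tilde{\mathbf X},\mathbf X_{A_i})$, where $\mathbf X\sim P^N$ is independent of $U$ and $(U,\tilde{\mathbf X})-\mathbf X_{W_i}-\mathbf X$.
- $\mathcal H_1$ consists of the laws of $(U,\tilde{\mathbf X},\mathbf V)$, where $U$ is uniform, $\tilde{\mathbf X}\sim Q_U$, $\mathbf V_K=\tilde{\mathbf X}_K$ and $(U,\tilde{\mathbf X})-\tilde{\mathbf X}_{W_j}-\mathbf V_B$.

He says "active" if the type is nearer to $\mathcal H_1$ than to $\mathcal H_0$.

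**Reliability:** Suppose that $T=0$ and the mode is $i$. The keys are read from intact links, so they are independent of the test words. The report depends on the test words only through Willie's view. Apply Lemma 3 to the $\mathbf X_t$, once with $G_t=U_t$ and once with $G_t=(U_t,\tilde{\mathbf X}_t,\mathbf X_{t,W_i})$. The type of $(U_t,\tilde{\mathbf X}_t,\mathbf X_t)$ then satisfies the equations defining $\mathcal H_0$, up to errors that vanish in probability. By compactness, the distance from Bob's type to $\mathcal H_0$ vanishes in probability, uniformly over Willie's strategies.

Suppose that $T=1$ and the mode is $j$. The keys and the report arrive intact. Willie's view of the symbols carrying them is independent of $(U_t,\mathbf X_t)_{t\le L}$. Apply Lemma 3 to the i.i.d. pairs $(U_t,\mathbf X_t)$, once with constant $G_t$ and once with $G_t=(\mathbf X_{t,W_j},\mathbf V_{t,B})$. In the same way, the distance from Bob's type to $\mathcal H_1$ vanishes.

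The test therefore works if the two sets are disjoint. The following lemma completes the proof of Theorem 1.

**Lemma 4.** *If $P$ is not symmetrizable on $\mathcal S$, then for each $(i,j)$ some design has $\mathcal H_0\cap\mathcal H_1=\emptyset$.*

*Remark 1.* The keys $U_t$ force an active-side attack to work against all the laws $Q_u$ at once. The proof of Lemma 4 shows that such an attack, however long its memory, yields a single-letter symmetrization.

## V. Independent Innocent Traffic

### A. Main Result for Independent Traffic

**Theorem 2.** *Consider the threshold model with $1\le Z<C/2$. Suppose that every $Z$ links are independent under $P$, and that the link entropies are $h_1\ge\dots\ge h_C>0$. Then*
$$C_d^{\rm er}=\min_{0\le s<Z}\ \frac{Z}{Z-s}\sum_{l>Z+s}h_l,\qquad C_{h,d}^{\rm er}=\sum_{l>2Z}h_l .$$
*The law $P$ is regular. The overwrite capacities are zero if $P$ is symmetrizable, and have the above values otherwise. In particular, they have these values if $C>3Z$ or if every $Z+1$ links are independent.*

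*For $Z=1$ the independence hypothesis is vacuous, and $P$ is symmetrizable exactly when $C=3$ and one link is a function of a second and independent of the third.*

We first prove the statements about overwriting. The product of the link marginals lies in $\mathcal P$, so $\mathcal S=\mathcal X^\circ$ is the product of their supports. Condition (S1) then forces $K_{ij}\subseteq W_k$. This is impossible if $C>3Z$, since $|K_{ij}|\ge C-2Z$. If every $Z+1$ links are independent, Corollary 1 applies.

For $Z=1$ and $C=3$, the inclusion forces $i,j,k$ to be the three distinct links, and (S1) forces $\beta$ to be constant on the support of $X_j$. Condition (S2) then implies that $X_k$ is a function of $X_i$ and independent of $X_j$. Conversely, in that case $\alpha=P(\cdot\mid x_k)$ and $\beta=P_{\{j\}}$ satisfy both conditions.

### B. Converse

Write $H_s=\sum_{l>Z+s}h_l$. Deniability and continuity of entropy give $H(\mathbf X_S)=n\sum_{l\in S}h_l+o(n)$ whenever $|S|\le Z$.

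Let $S$ be an $s$-element subset of $\{1,\dots,Z\}$. Bob must be able to decode from the $C-Z$ links $S\cup\{l>Z+s\}$, so
$$H(M)\le I(M;\mathbf X_S)+nH_s+o(n).$$
By Han's inequality, the average of $H(\mathbf X_S\mid M)$ over $S$ is at least $\frac sZH(\mathbf X_{\{1,\dots,Z\}}\mid M)$. The average of $I(M;\mathbf X_S)$ is therefore at most $\frac sZH(M)+o(n)$. This gives $(1-s/Z)R\le H_s$.

For hidability, erase links $1,\dots,Z$. Definition 3 bounds the information about $M$ on links $Z+1,\dots,2Z$ by $\log(1+\epsilon)$. Hence $R\le\sum_{l>2Z}h_l$.

### C. Achievability

Every $A_j$ has a nonconstant link outside any given $W_k$, so (E) holds. By Lemma 2(b), we need only consider an active Alice.

**Codebook:** Fix $\theta>0$ and $0<\delta<1$. Put $b=\lceil\sqrt n\rceil$ and
$$n_l=\big\lfloor(1-\delta)\,n\min(h_l,\theta)/b\big\rfloor,\qquad z=\sum_{l\le Z}n_l,\qquad \nu=\sum_{l>Z}n_l .$$
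Take a uniform polynomial over $\mathbb F_{2^b}$ of degree less than $\nu$. The *share* of link $l$ consists of its values at $n_l$ points, with all evaluation points distinct. Any $C-Z$ shares determine the polynomial. If $z\le\nu$, any $Z$ shares are jointly uniform, even given the coefficients of degree at least $z$.

**Encoding:** We shape each link separately by the interval method [17]. Partition $[0,1)$ into $2^{bn_l}$ equal cells, and also into intervals whose lengths are the innocent probabilities of the sequences on link $l$. Alice picks a uniform point in the cell indexed by the share, and sends the sequence whose interval contains it. If $z\le\nu$, any $Z$ links have exactly their innocent law.

**Reliability:** Bob recovers a share unless the interval crosses a cell boundary. Intervals longer than $2^{-(1-\delta/2)nh_l}$ have total length $o(1)$. The shorter intervals that cross a boundary have total length at most $2^{-\delta nh_l/2}$.

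**Rates:** For deniability alone, take $\theta<\min_{s<Z}H_s/(Z-s)$. Let $s$ count the indices $l>Z$ with $h_l>\theta$. Then
$$\sum_{l>Z}\min(h_l,\theta)=s\theta+H_s>Z\theta .$$
For $s<Z$ this follows from the choice of $\theta$. For $s\ge Z$ it holds because the sum has more than $Z$ positive terms. Thus $z\le\nu$ for large $n$. Taking the whole polynomial as the message gives rate at least $(1-\delta)Z\theta$, which approaches the claimed value.

For hidability, take $\theta=h_{2Z+1}$, so that $\nu-z=\sum_{l>2Z}n_l$. Let the message be the coefficients of degree at least $z$. Every tapped view is independent of it, and the rate is $(1-\delta)\sum_{l>2Z}h_l$. ∎

## VI. Correlated Innocent Traffic

### A. Main Result for Correlated Traffic

**Theorem 3.** *In the threshold model with $Z<C/2$, the following hold even when $P$ is uniform on a binary linear code and $C_d^{\rm ow}=C_d^{\rm er}$.*

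*(a) No algorithm decides, given $(C,Z,P)$, whether this capacity equals the cut-set bound in (1).*

*(b) For every $N$ there is an instance whose capacity exceeds $\bar K(P^N)/N$.*

A set function is *almost entropic* if it is a limit of joint entropy functions. Such functions form a closed convex cone [19]. Yashfe [3] proved that no algorithm decides whether the rank function of a given finite matroid is almost entropic. Deleting loops does not affect this property. Fix, then, a loopless matroid with nonempty ground set $E$ and rank function $\rho$.

**The network.** Introduce variables called *atoms*. The atoms $o,p,q$ have one bit each. For every $e\in E$, the atoms $x_e,y_e$ have two bits each. Write $x_I=\{x_e:e\in I\}$, and define two families of sets of atoms.

- $\mathfrak D$ contains $\{o,p\}$, $\{o,q\}$, and $x_I\cup\{y_e\}$ for every independent $I$ and every $e$ in the closure of $I$.
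- $\mathfrak F$ contains $\{p,q\}\cup x_I$ for every independent $I$, and $\{p,q,y_e\}$ for every $e$.

No member of $\mathfrak D$ lies inside a member of $\mathfrak F$. Indeed, each contains either $o$, or both an $x$-atom and a $y$-atom.

Put $f=|\mathfrak F|$ and $Z=|\mathfrak D|(f+1)-1\ge2$. Create $f+1$ links carrying each $D\in\mathfrak D$, one link carrying each $F\in\mathfrak F$, and $Z-1$ blank links carrying no atoms. Thus $C=2Z+f$.

A set of $Z$ links is *special* if it consists of the link of some $F$ and all the blank links. For every other set $V$ of $Z$ links, introduce a *pad* $G_V$, with as many bits as all the atoms together. As in replicated secret sharing [20], every link outside $V$ also carries $G_V$. Let $G$ be the collection of pads and $g$ its number of bits. Under $P$, the atoms and pads are independent and uniform.

The construction has the following properties.

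1. Any $C-Z$ links carry $G$ and some $D\in\mathfrak D$, since $C-Z>Z$ and $Z+1$ links carry members of $\mathfrak D$.
2. For each $D$, its links together with the blank links form a set of $C-Z$ links carrying exactly $G$ and $D$.
3. A special set carries exactly $G$ and its $F$. A nonspecial set $V$ does not carry $G_V$.

Since $Z\ge2$, copies of a variable agree under every law in $\mathcal P$. Properties 1 and 2 then show that the cut-set bound is $g+2$.

The hypothesis of Corollary 1 holds. If $W_i$ is not special, the nonempty set $K_{ij}$ carries $G_{W_i}$. If $W_i$ is special, $K_{ij}$ contains a link of some $D$, and hence an atom that $W_i$ lacks. It follows that $C_d^{\rm ow}=C_d^{\rm er}$ and that (E) holds.

We show that this capacity is $g+2$ if and only if $\rho$ is almost entropic, which proves (a).

### B. Converse

Let $w$ count bits. For a set function $\eta$, conditional entropy and mutual information $I_\eta$ are defined by the usual formulas.

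**Lemma 5.** *Let $\eta$ be almost entropic on the atoms, $G$ and one further element $u$. Suppose that $\eta(S)\le w(S)$ for every set $S$ not containing $u$. Suppose also that, for all $D\in\mathfrak D$ and $F\in\mathfrak F$,*
$$\eta(G,F)=g+w(F),\qquad I_\eta(u;G,D)\ge g+2\ge I_\eta(u;G,F).$$
*Then $\eta(x_S\mid u)=2\rho(S)$ for all $S\subseteq E$.*

Suppose that the capacity is $g+2$, and take codes whose rates tend to it. Define each transmitted atom or pad by its copy on one fixed link. Any two copies can be tapped together, so all copies agree with probability tending to one. Replacing a set of links by the variables it carries therefore changes entropies by $o(n)$.

Let $\eta$ be a limit point of the joint entropy functions divided by $n$, with $u=M$. The hypotheses of Lemma 5 follow from deniability, Fano's inequality and $I(M;G,F)\le H(M)$. Hence $2\rho$ is a limit of the functions $S\mapsto H(\mathbf x_S\mid M)/n$. These are nonnegative combinations of entropy functions, so $\rho$ is almost entropic.

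### C. Achievability

Let $\rho$ be almost entropic and $0<\delta<1$. Choose random variables $(\Xi_e)_{e\in E}$ with $|H(\Xi_S)-2\rho(S)|\le\delta$ for all $S$.

We use the random binning theorem [18, Theorem 1] in the following form. Suppose that the components $\Xi_e^n$, $e\in I$, of an i.i.d. source are binned independently and uniformly at rates $R_e$, where $\sum_{e\in S}R_e<H(\Xi_S)$ for all nonempty $S\subseteq I$. Then the expected variation distance between the joint law of the bin indices and the uniform law tends to zero.

**Codebook:** Take $R_e=2-2\delta$, and fix binnings that work for all independent sets. Alice draws the source privately, bins it, and extends each index with fresh fair bits to a string $\mathbf x_e$ of $2n$ bits. Then $\mathbf x_I$ is asymptotically uniform for every independent $I$.

Let $e$ lie in the closure of $I$, and put $c_0=2|E|+3$. By typicality, $(\mathbf x_I,\mathbf x_e)$ lies with probability $1-o(1)$ in a fixed set of size at most $2^{n(2|I|+c_0\delta)}$. At most a fraction $2^{-\delta n}$ of the values of $\mathbf x_I$ have more than $2^{(c_0+1)\delta n}$ completions in that set. Thus a *hint* of $\lceil(c_0+1)\delta n\rceil$ bits identifies $\mathbf x_e$ from $\mathbf x_I$ with probability $1-o(1)$.

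**Encoding:** In the first $n$ uses, $\mathbf p$ and $\mathbf q$ carry message bits, and
$$\mathbf o=\mathbf p\oplus\mathbf q,\qquad \mathbf y_e=(\mathbf p,\mathbf q)\oplus\mathbf x_e .$$
The hints occupy $O(\delta n)$ further uses, one bit per use. To send a hint bit for $D=x_I\cup\{y_e\}$, Alice draws all atoms uniformly, subject to the first bits of the atoms in $D$ having that parity.

In every use, the pads carry further message bits. Alice adds the XOR of all pads to the vector of atoms before placing the atoms on the links.

**Deniability:** Before masking, the atoms of any $F\in\mathfrak F$ are asymptotically uniform in the first $n$ uses. In the remaining uses they are uniform whatever the hints, because $D\not\subseteq F$. They are also independent of $G$. So every special set has an asymptotically innocent view. For a nonspecial set $V$, the unseen pad $G_V$ makes the masked atoms uniform and independent of the other pads.

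**Reliability:** Bob receives $G$, removes the mask and obtains some $D\in\mathfrak D$. From it he recovers $(\mathbf p,\mathbf q)$, using the hint if necessary. Lemma 2(b) handles the status. The rate is $g+2-O(\delta)$, which completes the proof of (a).

**The inner bound:** For (b), take the uniform matroid of rank two on $4^N+2$ elements. It is linear over a large field, hence almost entropic, so the capacity is $g+2$.

Suppose that $\bar K(P^N)=N(g+2)$. The alphabet of $U$ can be bounded [2, Lemma 1]. By compactness, there is a pair $(U,X)$ whose entropy function, divided by $N$, satisfies the hypotheses of Lemma 5.

Fix a value of $U$ of positive probability. Given this value, the $x_e$ are pairwise independent and uniform on $4^N$ values, and any two of them determine the others. The real functions of $x_E$ then form a space of dimension $16^N$. The constants and the mean-zero functions of the individual $x_e$ are mutually orthogonal subspaces of it. Their dimensions sum to
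$$1+(4^N+2)(4^N-1)>16^N,$$
a contradiction. ∎

## VII. Conclusion

Against a fixed set of tapped links, overwriting lowers the deniable or hidable capacity below its erasure value only by preventing Bob from learning Alice's status. For regular innocent traffic, linear programming decides whether this happens. In the threshold model, the capacity has a closed form for $Z$-wise independent traffic, while for correlated traffic the equality of the deniable capacity with the cut-set bound is undecidable.

Two questions remain open here. If $P$ is symmetrizable on $\mathcal S$ but not on $\mathcal X^\circ$, the dichotomy holds but we do not determine which value occurs. Also, Theorem 3 concerns exact equality and does not rule out numerical approximation of the capacity.

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

(a) Choose $x^0,x^1\in\mathcal X^\circ$ that agree on $W_i$ and differ on $K$. Alice draws $\ell$ innocent symbols, a uniform time and a fair bit $b$, all independently. She replaces the symbol at that time by $x^b$. The key is the parity of the number of occurrences of $x^1_K$ on the links $K$. Flipping $b$ flips this parity and leaves the $W_i$-part unchanged. So the key is fair and independent of that part.

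For any mode $k$, condition on $b$ and put $w=x^b_{W_k}$. Then $P_{W_k}(w)>0$. The likelihood ratio of the view with respect to its innocent law is
$$\frac1\ell\sum_{t=1}^\ell\frac{\mathbb 1[X_{t,W_k}=w]}{P_{W_k}(w)} .$$
Under the innocent law it has mean 1 and variance at most $1/(\ell P_{W_k}(w))$. The variation distance is therefore $O(\ell^{-1/2})$.

(b) For every mode $k$, independently generate a key bit $c_k$ as in (a), readable from $A_j$ and hidden from mode $k$. To encode $s$, condition this experiment on $\bigoplus_kc_k=s$.

Before conditioning, $c_k$ is independent of the pair consisting of the other key bits and the entire view of mode $k$. The sum is thus independent of that view, and conditioning leaves the law of the view unchanged. The distance bound follows from (a). ∎

### B. Proof of Lemma 2

(a) Suppose that $W_k$ determines $A_j$. Under either status, $\mathbf X_{A_j}$ is the same function of $\mathbf X_{W_k}$, except with probability at most $|\mathcal I|\epsilon$ when Alice is active. Its two laws are then within $(|\mathcal I|+1)\epsilon$, so Bob cannot find $T$.

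(b) Take $\ell=\lceil\sqrt n\rceil$. Let $s_j$ be a bit that the envelope reader for $A_j$ returns with probability at most $1/2$ on innocent traffic. For each $j$, Alice appends $\lceil\log n\rceil$ envelopes containing $s_j$. On receiving $A_j$, Bob outputs $0$ unless all these envelopes read $s_j$.

The false alarm probability is at most $1/n$, and an active Alice is never rejected. The added length is $o(n)$, the added distance is $o(1)$, and hidability is unchanged.

(c) Write $K=K_{ij}$. Every $x\in\mathcal X^\circ$ agrees on $W_j$, and hence on $K$, with a symbol of $\operatorname{supp}P$. So $P_K(x_K)>0$, and we may define
$$\beta(v_B\mid x_{W_j})=P(v_B\mid x_K),\qquad \alpha(\tilde x\mid x_{W_i})=P(\tilde x\mid x_K).$$
In each formula, $x_K$ is the value that the channel input determines under $P$. Inputs of probability zero are treated arbitrarily. Condition (S1) holds with $k=j$. Both sides of (S2) describe two samples of $P$ that are conditionally independent given a common $K$-part. ∎

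### C. Proof of Lemma 3

Given the $G_t$, the difference is the average of the $L$ variables $\mathbb 1[G_t=g]\,(\mathbb 1[X_t=x]-\gamma(x\mid g))$. These are independent, centered and bounded by 1. ∎

### D. Proof of Lemma 4

Suppose first that $W_j$ determines $K$. Take $N=1$, $\lambda=0$ and the single law $P$. A common element of $\mathcal H_0$ and $\mathcal H_1$ gives $\tilde X-X_{W_i}-X$ with $\tilde X_K=X_K$. Then $X_K$ is a function of $X_{W_i}$ under $P$, and Lemma 2(c) makes $P$ symmetrizable. So the sets are disjoint.

Now suppose that $W_j$ does not determine $K$. Choose $P^\circ\in\mathcal P$ with support $\mathcal S$, which exists by convexity. Let $\mathcal N_N$ be the space of signed measures on $\mathcal S^N$ whose $W_k$-marginals vanish for every $k$. Choose a spanning list of $\mathcal N_N$, padded with zeros to a length that is a power of two. After scaling its members $\sigma$ down, the measures $(P^\circ)^N\pm\sigma$ form a design.

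Assume that for every $N$ this design has $\mathcal H_0\cap\mathcal H_1\ne\emptyset$. We construct a symmetrization on $\mathcal S$.

*The block attack.* A common element gives variables $(U,\tilde{\mathbf X},\mathbf X)$ with
$$\mathbf X\sim P^N,\quad\tilde{\mathbf X}\sim(P^\circ)^N,\quad\tilde{\mathbf X}_K=\mathbf X_K,\quad\tilde{\mathbf X}-\mathbf X_{W_i}-\mathbf X,\quad\tilde{\mathbf X}-\tilde{\mathbf X}_{W_j}-\mathbf X_B .\tag{4}$$
The channel $\Lambda_N$ from $\tilde{\mathbf X}$ to $\mathbf X_{A_i}$ is the same for every value of $U$, by the definition of $\mathcal H_1$. Its output is independent of $U$, by the definition of $\mathcal H_0$. Subtracting the output laws for $(P^\circ)^N\pm\sigma$ gives
$$\sum_{\tilde{\mathbf x}}\sigma(\tilde{\mathbf x})\,\Lambda_N(\mathbf v\mid\tilde{\mathbf x})=0\qquad\text{for all }\sigma\in\mathcal N_N\text{ and all }\mathbf v.\tag{5}$$

*Passing to one letter.* Let $\pi_N$ be the random joint type of the $N$ pairs $(\tilde X_t,X_t)$. Along a subsequence, $\pi_N$ converges in distribution to a random law $\pi$.

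Apply Lemma 3 to $X_t$ with $G_t=(\tilde X_t,X_{t,W_i})$, and to $\tilde X_t$ with $G_t=(\tilde X_{t,W_j},X_{t,B})$. Together with the law of large numbers, this shows that $\pi$ almost surely satisfies (4) with $N=1$. In particular, its channel $\Lambda_\pi$ from $\tilde X$ to $X_{A_i}$ has the form (2) on $\mathcal S$.

*Condition (S1).* For each mode $k$, choose $v^{k}\in\mathcal X_{A_i}$ and symbols $a^k,b^k\in\mathcal S$ that agree on $W_k$. Define
$$\varphi_k(\tilde x,x)=\frac{\mathbb 1[\tilde x=a^k]-\mathbb 1[\tilde x=b^k]}{P^\circ(\tilde x)}\ \mathbb 1[x_{A_i}=v^k].$$
For any $2|\mathcal I|$ distinct times $s_k,t_k$, we claim that
$$\mathbb E\prod_{k}\varphi_k(\tilde X_{s_k},X_{s_k})\,\varphi_k(\tilde X_{t_k},X_{t_k})=0 .\tag{6}$$
Let $\sigma$ be the product measure with factor $\delta_{a^k}-\delta_{b^k}$ at times $s_k$ and $t_k$, and factor $P^\circ$ elsewhere. Its $W_k$-marginal vanishes because of the factor at $s_k$, so $\sigma\in\mathcal N_N$. Summing (5) over all $\mathbf v$ that equal $v^k$ at $s_k$ and $t_k$ for every $k$ gives (6).

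Average the left side of (6) over all tuples of times. The tuples with a repetition form a fraction $O(1/N)$, and the $\varphi_k$ are bounded independently of $N$. Therefore
$$\mathbb E\prod_k\big(\mathbb E_{\pi_N}\varphi_k\big)^2=O(1/N).$$
Passing to the limit, almost surely
$$\prod_k\Big(\Lambda_\pi(v^k\mid a^k)-\Lambda_\pi(v^k\mid b^k)\Big)=0 .\tag{7}$$

There are finitely many choices of $(a^k,b^k,v^k)_k$. Fix a value of $\pi$ that satisfies (7) for all of them, as well as (4) with $N=1$. If (S1) failed on $\mathcal S$ for every $k$, we could make every factor in (7) nonzero. So (S1) holds for some $k$.

*Condition (S2).* Let $(\tilde X,X)\sim\pi$. Using fresh randomness, draw $\hat X$ from $P$ conditioned on $\hat X_{W_k}=\tilde X_{W_k}$. Then $\hat X\sim P$, because $P^\circ_{W_k}=P_{W_k}$, and $\hat X-X_{W_i}-X$. By (S1), the law of $X_{A_i}$ given $\hat X$ is $\Lambda_\pi(\cdot\mid\hat X)$. Hence (S2) holds, with $\alpha$ the law of $\hat X$ given $X_{W_i}$.

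Thus $P$ is symmetrizable on $\mathcal S$, a contradiction. ∎

### E. Proof of Lemma 5

The hypotheses give
$$\eta(G,D\mid u)\le w(D)-2,\qquad \eta(G,F\mid u)\ge w(F)-2 .$$
The first inequality, applied to $\{o,p\}$ and $\{o,q\}$, gives $\eta(G,p,q\mid u)=0$. The second, together with $\eta\le w$, then gives $\eta(x_I\mid u)=2|I|$ for independent $I$, and $\eta(y_e\mid u)=2$.

If $e$ lies in the closure of $I$, the first inequality gives $\eta(x_I,y_e\mid u)\le2|I|$, so $\eta(y_e\mid x_I,u)=0$. The case $I=\{e\}$ also gives $\eta(x_e\mid y_e,u)=0$. Hence $\eta(x_e\mid x_I,u)=0$.

Taking $I$ to be a maximal independent subset of $S$ yields $\eta(x_S\mid u)=2|I|=2\rho(S)$. ∎

## References

[1] S. Kadhe, S. Jaggi, M. Bakshi and A. Sprintson, "Reliable, deniable, and hidable communication over multipath networks," arXiv:1401.4451.

[2] J. Song, Q. Zhang, S. Kadhe, M. Bakshi and S. Jaggi, "Stealthy communication over adversarially jammed multipath networks," arXiv:1805.03095. Statements and numbering refer to the arXiv text.

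[3] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.

[4] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[5] P. H. Che, M. Bakshi and S. Jaggi, "Reliable deniable communication: Hiding messages in noise," *Proc. ISIT*, 2013.

[6] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," *Proc. ISIT*, 2014.

[7] Q. Zhang, M. Bakshi and S. Jaggi, "Covert communication over adversarially jammed channels," arXiv:1805.02426.

[8] S. Jaggi, M. Langberg, T. Ho and M. Effros, "Correction of adversarial errors in networks," *Proc. ISIT*, 2005.

[9] T. Rabin and M. Ben-Or, "Verifiable secret sharing and multiparty protocols with honest majority," *Proc. STOC*, 1989.

[10] Q. Zhang, S. Kadhe, M. Bakshi, S. Jaggi and A. Sprintson, "Coding against a limited-view adversary: The effect of causality and feedback," arXiv:1504.05984.

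[11] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, 1978.

[12] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, 1988.

[13] U. Maurer and S. Wolf, "Secret-key agreement over unauthenticated public channels, Part II: The simulatability condition," *IEEE Trans. Inf. Theory*, 2003.

[14] R. J. Anderson and F. A. P. Petitcolas, "On the limits of steganography," *IEEE J. Sel. Areas Commun.*, 1998.

[15] R. Dougherty, C. Freiling and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, 2007.

[16] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[17] T. S. Han and M. Hoshi, "Interval algorithm for random number generation," *IEEE Trans. Inf. Theory*, 1997.

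[18] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[19] R. W. Yeung, *Information Theory and Network Coding*, Springer, 2008.

[20] M. Ito, A. Saito and T. Nishizeki, "Secret sharing scheme realizing general access structure," *Proc. IEEE Globecom*, 1987.
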